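\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Almost every quantum channel has a superadditive trade-off
with a sufficiently lossy erasure channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity region of Hsieh and Wilde gives the rates at which a quantum
channel can carry bits and qubits while consuming ebits. We prove that almost
every finite-dimensional channel violates the additivity of this region.
Suppose that a channel has a positive definite Choi matrix and that its
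entanglement-assisted capacity exceeds its Holevo information. Pair it with
any erasure channel whose erasure probability is less than one but
sufficiently close to one. Then joint coding achieves rates that are
impossible with separate codes of any block length. The two hypotheses hold
outside a set of measure zero whenever the input and output dimensions are at
least two. They hold for some entanglement-breaking channels, although for
these the classical-quantum and classical-entanglement trade-offs are both
additive with erasure. The gain that we exhibit is very small, so the proof
needs an exact converse. We obtain it from a strong data processing
inequality for product channels whose constant does not depend on the number
of factors. The same converse shows that, for almost every channel,
time-sharing among finitely many protocols cannot achieve the capacity region.
\end{abstract}

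\section{Introduction}

A sender and a receiver who share entanglement can use a noisy quantum channel
to transmit both classical and quantum data. With unlimited entanglement, the
optimal rates follow from one additive quantity, the mutual information of the
channel \cite{BSST}. With limited entanglement, the resources compete. Shor
found the trade-off between bits and ebits \cite{Shor04}, Devetak and Shor
the one between bits and qubits \cite{DS}, and Devetak, Harrow, and Winter
the one between qubits and ebits \cite{DHW}. Hsieh and Wilde united these
results in a three-dimensional capacity region \cite{HW}. Their formula
involves a limit over many channel uses. They removed the limit for the
erasure and dephasing channels, and later work removed it for all Hadamard
channels \cite{BHTW,WH}.

A basic question about this region is whether it is \emph{additive}. If two
channels are available, does anything get lost by coding for each of them
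separately? If so, the region of a channel does not tell us what the channel
is worth in the presence of another one.

Exceptions to additivity are known. Smith and Yard found two channels with no
quantum capacity that have quantum capacity together \cite{SY}, and further
constructions followed \cite{LWZG,SS}. Zhu, Zhuang, Hsieh, and Shor built
channels whose trade-off formulas are superadditive \cite{ZZS,ZZHS}. Siddhu
showed that logarithmic singularities of the entropy can make the coherent
information superadditive \cite{Siddhu}, and Leditzky \emph{et al.} found
superadditivity of the coherent information for a wide range of simple
channels \cite{LLSSS}. To pass from such a formula to a true capacity, one
needs a good enough upper bound on the capacity of each channel alone. A recent
preprint obtains one for low-noise channels, and deduces that the quantum
capacity of low-noise Pauli channels is superadditive with amplitude damping
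\cite{LowNoise}.

These results leave open whether a \emph{typical} channel violates additivity.
For the classical and quantum capacities, there are open sets of channels that
never do. Entanglement-breaking channels form such a set
\cite{Shor02,BHTW}, and the classical capacity is also additive whenever one
channel has a qubit output \cite{AF}.

We show here that the situation is different for the three-resource region.
Almost every channel, in all finite input and output dimensions at least two,
violates additivity with a sufficiently lossy erasure channel. More precisely,
this happens for every channel in the interior of the set of channels, provided
that entanglement improves on its Holevo information. The channel may be
arbitrarily noisy. To our knowledge, this is the first proof that a
regularized capacity or capacity region is non-additive on a set of channels
of full measure.

The joint code uses the logarithmic singularity of \cite{Siddhu}, through a
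weak coupling of the kind used for Pauli channels in \cite{LowNoise}. Its
gain is so small that only an exact converse can certify it. A converse of the
usual kind, by a chain rule that tolerates arbitrary quantum side information,
would prove additivity with every partner, and so cannot exist. We give instead
an argument that applies to many copies of the channel without side
information. It combines recovery maps with hypercontractivity, and determines
the part of the region near the entanglement-assisted capacity.

Section~\ref{sec:def} fixes notation, and Section~\ref{sec:coding} describes
separate and joint coding. Section~\ref{sec:main} states the main theorem and
the cases in which additivity survives. The converse is in
Section~\ref{sec:converse} and the joint code is in Section~\ref{sec:direct}.
Section~\ref{sec:examples} treats the depolarizing channel, an antidegradable
channel that needs regularization, and the question of time-sharing raised in
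\cite{HW}. Some open problems close the article.

\section{Definitions and Notation}
\label{sec:def}

All systems are finite-dimensional, and logarithms are to base two. We write
$H$ for the von Neumann entropy, $H_2$ for the binary entropy, $D$ for the
relative entropy, $I(A;B)$ for the mutual information, and
$I(A\rangle B)=H(B)-H(AB)$ for the coherent information. The maximally mixed
state is $\pi$.

A channel $\cN$ from $A'$ to $B$ has an isometric extension $V:A'\to BE$, a
complementary channel $\cN^c$ from $A'$ to $E$, and an adjoint $\cN^\dagger$.
We take $E$ as small as possible, so that $\cN^c(\gamma)>0$ whenever
$\gamma>0$. The Holevo information of $\cN$ is $\chi(\cN)$, and its
entanglement-assisted classical capacity is $C_{\rm EA}(\cN)$.

The channel has \emph{full Kraus rank} if its Choi matrix is positive
definite. These channels form the interior of the set of all channels from
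$A'$ to $B$. All their outputs are positive definite, and their restrictions
to input subspaces again have full Kraus rank. ``Almost every'' refers to
Lebesgue measure on the set of channels with given input and output
dimensions.

The channel is \emph{irreducible} if only multiples of the identity commute
with all the operators $\cN^\dagger(b)$. It is \emph{classical-quantum} if it
begins by measuring its input in an orthonormal basis. It is
\emph{degradable} if $\cN^c$ can be obtained by processing the output of
$\cN$, and \emph{antidegradable} if the reverse holds.

The erasure channel $\cE_\epsilon$ acts on a system $T$ of dimension $d\geq2$.
It delivers $T$ to the environment with probability $\epsilon$ and to the
receiver otherwise. Both learn which event occurred.

We use the following standard expansion twice (see \cite{Siddhu}).
Appendix~\ref{app:log} contains a proof.

\begin{lemma}
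\label{lem:log}
Let $\omega$ and $\omega'$ be states, let $\Pi$ project onto the support of
$\omega$, and put $m=\tr\omega'(I-\Pi)$. As $\delta\downarrow0$,
\[
H((1-\delta)\omega+\delta\omega')=H(\omega)+m\,\delta\log(1/\delta)+O(\delta).
\]
\end{lemma}

\section{Separate and Joint Coding}
\label{sec:coding}

A rate triple $(C,Q,E)$ records the bits sent, the qubits sent, and the ebits
consumed per channel use. The capacity region $\cC(\cN)$ is the closure of the
set of nonnegative triples that are achievable with vanishing error.

Let $\mathsf e=\{p_x,\rho_x\}$ be a finite ensemble of input states, which we
call \emph{signals}. Purify each signal by a system $A$, store $x$ in a
register $X$, and apply $V$. The theorem of Hsieh and Wilde
\cite[Thm.~1]{HW} states that $\cC(\cN)$ is the regularization of the union,
over ensembles, of the regions
\begin{align}
C+2Q&\leq I(AX;B),\nonumber\\
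Q-E&\leq I(A\rangle BX),\label{eq:HW}\\
C+Q-E&\leq I(X;B)+I(A\rangle BX).\nonumber
\end{align}
Their classically-enhanced father protocol achieves the triple
\begin{equation}
\left(I(X;B),\ \tfrac12I(A;B|X),\ \tfrac12I(A;E|X)\right),
\label{eq:CEF}
\end{equation}
which meets all three bounds with equality.

Throughout, $s,t\geq0$ and $s+t\leq1$. Define the weighted rate
\[
\ell_{s,t}=t(C+2Q)+s(Q-E)+(1-s-t)(C+Q-E).
\]
The same combination of the right sides of (\ref{eq:HW}) is the \emph{value}
of the ensemble:
\begin{multline}
g_{s,t}(\cN,\mathsf e)=(1-s)H(B)+tH(A|X)\\+sH(B|X)-H(E|X).
\label{eq:value}
\end{multline}
Let $G_{s,t}(\cN)$ be its maximum over ensembles, which exists by
Carath\'eodory's theorem and compactness. Up to normalization, this is the
dynamic capacity formula of \cite{WH}. Product ensembles show that $G_{s,t}$ is
superadditive. Hence (\ref{eq:HW}) and (\ref{eq:CEF}) give
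\begin{equation}
G^\infty_{s,t}(\cN)\equiv\lim_{n\to\infty}\frac{G_{s,t}(\cN^{\otimes n})}{n}
=\sup_{\cC(\cN)}\ell_{s,t}.
\label{eq:support}
\end{equation}
The edge $s=0$ describes Shor's trade-off, and the edge $t=0$ describes that
of Devetak and Shor \cite{BHTW}. The corners $(s,t)=(0,0)$, $(1,0)$, and
$(0,1)$ give the classical capacity, the quantum capacity, and
$G_{0,1}=C_{\rm EA}$, respectively.

Now suppose that two channels $\cN$ and $\cM$ are available. \emph{Joint
coding} achieves $\cC(\cN\otimes\cM)$. In \emph{separate coding}, the parties
add a triple from $\cC(\cN)$ to a triple from $\cC(\cM)$. They may then waste
resources or apply the unit protocols of teleportation, super-dense coding,
and entanglement distribution. These protocols add nonnegative multiples of
$(-2,1,1)$, $(2,-1,1)$, and $(0,-1,-1)$, none of which increases a left side
of (\ref{eq:HW}). Separate coding therefore obeys
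\begin{equation}
\ell_{s,t}\leq G^\infty_{s,t}(\cN)+G^\infty_{s,t}(\cM).
\label{eq:separate}
\end{equation}

The next lemma restates the observation in \cite{HW} that isometric encoders
suffice.

\begin{lemma}
\label{lem:refine}
Let $\cP$ be a channel with Kraus operators $L_y$. Let $\mathsf e'$ be the
ensemble whose weighted signals are $p_xL_y\rho_xL_y^\dagger$. Then
$g_{s,t}(\cN\circ\cP,\mathsf e)\leq g_{s,t}(\cN,\mathsf e')$.
\end{lemma}

\begin{IEEEproof}
Applying $L_y$ to a purification of $\rho_x$ gives a purification of the new
signal. The state of $XAB$ is unchanged, and the label is now $XY$. By data
processing, replacing $X$ by $XY$ does not decrease $I(AX;B)$, $I(X;B)$, or
$I(A\rangle BX)$.
\end{IEEEproof}

\section{The Superadditivity Theorem}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $\cN$ have full Kraus rank, and suppose that $\chi(\cN)<C_{\rm EA}(\cN)$.
There is a number $\epsilon_\cN\in(1/2,1)$ such that, for every
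$\epsilon\in(\epsilon_\cN,1)$ and every erasure dimension $d\geq2$,
\begin{equation}
G^\infty_{s,t}(\cN\otimes\cE_\epsilon)>
G^\infty_{s,t}(\cN)+G^\infty_{s,t}(\cE_\epsilon)
\label{eq:main}
\end{equation}
at the weights
\begin{equation}
s=(1-\epsilon)/\epsilon,\qquad t=1-s.
\label{eq:weights}
\end{equation}
Moreover, $\cC(\cN\otimes\cE_\epsilon)$ contains a triple $(0,Q,E)$ that
separate coding cannot achieve.
\end{theorem}

The second hypothesis holds whenever entanglement increases the classical
capacity of $\cN$. Shirokov studied the channels for which it fails
\cite{Shirokov}.

\subsection{Generic Channels}

\begin{corollary}
\label{cor:generic}
The conclusion of Theorem~\ref{thm:main} holds for every irreducible channel
of full Kraus rank with input dimension at least two. In particular, it holds
for almost every channel with given input and output dimensions at least two.
\end{corollary}

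The proof is in Appendix~\ref{app:generic}.

\subsection{Cases in Which Additivity Survives}

\begin{theorem}
\label{thm:additive}
For all $\epsilon\in[0,1]$ and $d\geq2$, the two sides of (\ref{eq:main}) are
equal in each of the following cases:
\begin{enumerate}
\item $s=0$, and $\cN$ is arbitrary;
\item $\cN$ is degradable, and $s,t$ are arbitrary;
\item $t=0$, and $\cN$ is entanglement-breaking;
\item $\cN$ is classical-quantum, and $s,t$ are arbitrary.
\end{enumerate}
\end{theorem}

Cases 2 and 4 show that neither hypothesis of Theorem~\ref{thm:main} can
simply be dropped.

Cases 1 and 3 show that the effect can be invisible to the most studied
capacities. Let $\cN$ be entanglement-breaking and satisfy the hypotheses of
Theorem~\ref{thm:main}. For the pair $\cN,\cE_\epsilon$, the classical,
quantum, and entanglement-assisted capacities all add, and so do the
trade-offs of Shor and of Devetak and Shor. The three-resource region does
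not. For the dephasing channel, Hsieh and Wilde deduced the whole region from
those two trade-offs. Additivity for a pair of channels cannot be deduced in
that way.

\subsection{Channels with a Qubit Input}

If a channel with a qubit input is not irreducible, then the operators
$\cN^\dagger(b)$ are diagonal in a common basis, and the channel is
classical-quantum. Corollary~\ref{cor:generic} and Theorem~\ref{thm:additive}
thus give a dichotomy.

\begin{corollary}
Let $\cN$ have a qubit input and full Kraus rank. Then $G^\infty_{s,t}$ is
additive for $\cN$ and every erasure channel, at all weights, if and only if
$\cN$ is classical-quantum.
\end{corollary}

\section{The Converse Proof}
\label{sec:converse}

This section evaluates both terms on the right side of (\ref{eq:main}).

\subsection{Strong Data Processing for Product Channels}

For a state $\gamma>0$, define
\[
\langle Y,Z\rangle_\gamma=\tr Y^\dagger\gamma^{\frac12}Z\gamma^{\frac12},\quad
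\|Y\|_{p,\gamma}=\|\gamma^{\frac1{2p}}Y\gamma^{\frac1{2p}}\|_p,
\]
where $\|\cdot\|_p$ is the Schatten norm. Call $Y$ \emph{centered} if
$\tr\gamma Y=0$. For a channel $\Lambda$ with $\omega=\Lambda(\gamma)>0$, put
\[
\lambda(\Lambda,\gamma)=\max\left\{\|\Lambda^\dagger(Z)\|^2_{2,\gamma}:
\tr\omega Z=0,\ \|Z\|_{2,\omega}\leq1\right\}.
\]
The rotated Petz maps are the channels
\[
\cR_\xi(W)=\gamma^{\frac12+i\xi}\Lambda^\dagger\!\left(
\omega^{-\frac12-i\xi}W\omega^{-\frac12+i\xi}\right)\gamma^{\frac12-i\xi},
\quad\xi\in\mathbb R.
\]
The recoverability theorem \cite{Wilde15,JRSWW} states that every state $\rho$
satisfies
\begin{equation}
D(\rho\|\gamma)-D(\Lambda(\rho)\|\omega)\geq
-\log\sup_\xi F(\rho,\cR_\xi\Lambda(\rho)),
\label{eq:recovery}
\end{equation}
where $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1^2$.

The map $\cR_0^\dagger$ is the adjoint of $\Lambda^\dagger$ for the weighted
inner products. Both maps fix $I$ and send centered operators to centered
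operators. Conjugations by $\gamma^{i\xi}$ and $\omega^{i\xi}$ do the same and
preserve the respective weighted norms. Consequently
\begin{equation}
\|\Lambda^\dagger\cR_\xi^\dagger(Y)\|_{2,\gamma}\leq
\lambda(\Lambda,\gamma)\|Y\|_{2,\gamma}\quad\text{for centered }Y.
\label{eq:gap}
\end{equation}

\begin{theorem}
\label{thm:sdpi}
Let $K>1$ and $0<\theta\leq1$. For $i=1,\dots,n$, let $\gamma_i\geq\mu_iI>0$ be
a state in dimension $d_i$, and let $\Lambda_i$ be a channel with
$\Lambda_i(\gamma_i)>0$. Suppose that
\[
4(d_i^2-1)/\sqrt{\mu_i}\leq K,\qquad
\lambda(\Lambda_i,\gamma_i)\leq K^{-\theta}.
\]
Put $\gamma=\bigotimes_i\gamma_i$ and $\Lambda=\bigotimes_i\Lambda_i$. Then
every state $\rho$ of the $n$ inputs satisfies
\[
D(\Lambda(\rho)\|\Lambda(\gamma))\leq(1-\theta/2)\,D(\rho\|\gamma).
\]
\end{theorem}

The optimal constant in such an inequality need not tensorize \cite{Cao}.
Bounds independent of $n$ are known from inequalities that hold with quantum
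side information, for example under detailed balance \cite{GR}, or when a
conditional contraction coefficient is below one \cite{HGNW}. We shall see in
Section~\ref{sec:direct} that the channels of interest here have no strict
contraction with side information. Our proof follows the classical link
between hypercontractivity, the spreading of sets, and data processing
\cite{AG}.

Every operator on the $n$ inputs has an orthogonal decomposition
$Y=\sum_SY_S$ over subsets $S\subseteq\{1,\dots,n\}$. Here $Y_S$ lies in the
span of products whose factors are centered on $S$ and equal to $I$ elsewhere.
In the rest of this subsection, we omit $\gamma$ from weighted norms.

\begin{lemma}
\label{lem:small}
Under the hypotheses of Theorem~\ref{thm:sdpi}, every $0\leq Y\leq I$ obeys
\[
\sum_SK^{-\theta|S|}\|Y_S\|_2^2\leq(\tr\gamma Y)^{1+\theta/2}.
\]
\end{lemma}

Appendix~\ref{app:small} proves this lemma from a Bonami-type inequality.

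\begin{IEEEproof}[Proof of Theorem~\ref{thm:sdpi}]
Write $L(\rho)$ for the left side of (\ref{eq:recovery}). First let $\tau$ be
a state with $\tau\leq M\gamma$, let $\Pi$ project onto its support, and put
$v=\tr\gamma\Pi$. The operator $Y=M^{-1}\gamma^{-1/2}\tau\gamma^{-1/2}$
satisfies $0\leq Y\leq I$ and $\tr\gamma Y=1/M$.

For fixed $\xi$, the map $\Lambda^\dagger\cR_\xi^\dagger$ is a tensor product.
By (\ref{eq:gap}), it preserves the subspace labeled by $S$ and has norm at
most $K^{-\theta|S|}$ there. Measuring $\Pi$ does not decrease fidelity, so
\begin{align*}
F(\tau,\cR_\xi\Lambda(\tau))&\leq\tr\Pi\,\cR_\xi\Lambda(\tau)
=M\langle\Lambda^\dagger\cR_\xi^\dagger(\Pi),Y\rangle_\gamma\\
&\leq M\sum_SK^{-\theta|S|}\|\Pi_S\|_2\|Y_S\|_2\\
&\leq M\,(v/M)^{1/2+\theta/4}.
\end{align*}
The last step uses the Cauchy--Schwarz inequality and Lemma~\ref{lem:small}.
By (\ref{eq:recovery}),
\begin{equation}
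L(\tau)\geq\left(\tfrac12+\tfrac\theta4\right)\log(1/v)
-\left(\tfrac12-\tfrac\theta4\right)\log M.
\label{eq:flat}
\end{equation}
This holds for any number of factors.

Now let $\rho$ be arbitrary. Put $h=H(\rho)$ and $a=-\tr\rho\log\gamma$, so
that $D(\rho\|\gamma)=a-h$. Fix $\nu>0$. Let $P_m$ project onto the
eigenvalues of $\rho^{\otimes m}$ in $[2^{-m(h+\nu)},2^{-m(h-\nu)}]$. Let
$P'_m$ project onto those of $\gamma^{\otimes m}$ in
$[2^{-m(a+\nu)},2^{-m(a-\nu)}]$. Define the state
\[
\tau_m=z_m^{-1}P'_mP_m\,\rho^{\otimes m}P_mP'_m.
\]
By the law of large numbers and the gentle measurement lemma, $z_m\to1$ and
the trace distance between $\tau_m$ and $\rho^{\otimes m}$ tends to zero.
Moreover,
\[
\tau_m\leq z_m^{-1}2^{-m(h-\nu)}P'_m\leq
z_m^{-1}2^{m(a-h+2\nu)}\gamma^{\otimes m}.
\]
The support of $\tau_m$ lies in the range of $P'_m$ and has dimension at most
$2^{m(h+\nu)}$. Hence $v\leq2^{-m(a-h-2\nu)}$. Applying (\ref{eq:flat}) with
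$mn$ factors gives
\[
L(\tau_m)\geq m\left(\tfrac\theta2(a-h)-2\nu\right)-o(1).
\]
The logarithms of $\gamma^{\otimes m}$ and $\Lambda(\gamma)^{\otimes m}$ have
operator norm $O(m)$. Together with the Fannes inequality, this gives
$L(\tau_m)=mL(\rho)+o(m)$. Divide by $m$, let $m\to\infty$, and then let
$\nu\to0$.
\end{IEEEproof}

\subsection{Irreducible Channels}

We shall apply Theorem~\ref{thm:sdpi} to complementary channels. The next two
lemmas supply its hypotheses. The first is a standard argument from the theory
of sufficient channels \cite{Petz}.

\begin{lemma}
\label{lem:strict}
If $\cN$ is irreducible and $\gamma>0$, then $\lambda(\cN^c,\gamma)<1$.
\end{lemma}

\begin{IEEEproof}
Put $\Lambda=\cN^c$. The map $\Lambda^\dagger\cR_0^\dagger$ is positive
semidefinite for $\langle\cdot,\cdot\rangle_\gamma$, and its norm on centered
operators is $\lambda$. It is also unital and completely positive, so
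$\lambda\leq1$. If $\lambda=1$, it fixes a centered $Y\neq0$, which we may take
to be Hermitian. Put $Z=\cR_0^\dagger(Y)$, so that $\Lambda^\dagger(Z)=Y$. The
Kadison--Schwarz inequality gives
\[
Y^2\leq\Lambda^\dagger(Z^2)\leq\Lambda^\dagger\cR_0^\dagger(Y^2).
\]
The two ends have the same expectation in $\gamma>0$, so equality holds. Thus
$W=(I\otimes Z)V-VY$ satisfies $W^\dagger W=\Lambda^\dagger(Z^2)-Y^2=0$. It
follows that
\[
\cN^\dagger(b)Y=V^\dagger(b\otimes Z)V=Y\cN^\dagger(b)
\]
for every $b$. Irreducibility makes $Y$ a multiple of $I$, which is impossible
for a nonzero centered operator.
\end{IEEEproof}

\begin{lemma}
\label{lem:faithful}
Let $\cN$ be irreducible and let $J$ be Hermitian. Every state that maximizes
$\tr J\rho+H(\rho)-H(\cN^c(\rho))$ is positive definite.
\end{lemma}

\begin{IEEEproof}
Suppose that a maximizer $\gamma$ is singular, and let $|f\rangle$ be any unit
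vector in its kernel. Mix $|f\rangle\langle f|$ into $\gamma$ with weight
$\delta$. By Lemma~\ref{lem:log}, the objective changes by
$(1-m)\delta\log(1/\delta)+O(\delta)$, where $m$ is the weight of
$\cN^c(|f\rangle\langle f|)$ outside the support of $\cN^c(\gamma)$.
Optimality forces $m=1$.

Thus, for every $|\psi\rangle$ in the support of $\gamma$, the vectors
$V|f\rangle$ and $V|\psi\rangle$ have orthogonal supports on $E$. This gives
$\langle\psi|\cN^\dagger(b)|f\rangle=0$ for all $b$. The projector onto the
support of $\gamma$ then commutes with every $\cN^\dagger(b)$, contrary to
irreducibility.
\end{IEEEproof}

\subsection{The Region Near the Entanglement-Assisted Capacity}

\begin{proposition}
\label{prop:single}
If $\cN$ has full Kraus rank, there is a $t_\cN<1$ such that
$G^\infty_{s,t}(\cN)=G_{s,t}(\cN)$ whenever $t\geq t_\cN$.
\end{proposition}

\begin{IEEEproof}
\emph{Reduction to blocks.} The operators $\cN^\dagger(b)$ generate a unital
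$*$-algebra. The structure theorem for such algebras gives
\[
A'=\bigoplus_kA'_k\otimes F_k,\qquad
\cN^\dagger(b)=\bigoplus_k\cN_k^\dagger(b)\otimes I,
\]
where each channel $\cN_k$ from $A'_k$ to $B$ is irreducible. Identify $A'_k$
with $A'_k\otimes|0\rangle$, so that $\cN_k$ is a restriction of $\cN$. Let
$\cP$ have the Kraus operators $I_{A'_k}\otimes|0\rangle\langle j|_{F_k}$,
where $|j\rangle$ runs through a basis of $F_k$. Then $\cN\circ\cP=\cN$. By
Lemma~\ref{lem:refine}, we may assume that each signal for $\cN^{\otimes n}$
is supported on one space $A'_{k_1}\otimes\dots\otimes A'_{k_n}$.

\emph{Uniform constants.} The outputs of $\cN$ form a compact set $\Sigma$ of
positive definite states. For $\sigma\in\Sigma$ and a state $\rho$ on $A'_k$,
define
\begin{multline}
\varphi_k(\rho)=-(1-s)\tr\cN_k(\rho)\log\sigma+tH(\rho)\\
+sH(\cN_k(\rho))-H(\cN_k^c(\rho)).
\label{eq:phi}
\end{multline}
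This function is jointly continuous in $s,t,\sigma,\rho$.

There are $t_1<1$ and $\mu>0$ such that, for all $t\geq t_1$ and all $s$,
$\sigma$, and $k$, every maximizer of $\varphi_k$ is at least $\mu I$.
Otherwise compactness would give a singular maximizer at $(s,t)=(0,1)$, which
Lemma~\ref{lem:faithful} excludes.

On the compact set of states $\gamma\geq\mu I$, the function
$\lambda(\cN_k^c,\gamma)$ is continuous. It is less than one by
Lemma~\ref{lem:strict}. We can therefore choose one pair $K,\theta$ for which
all these $(\cN_k^c,\gamma)$ satisfy the hypotheses of
Theorem~\ref{thm:sdpi}. Put $t_\cN=\max\{t_1,1-\theta/2\}$, and fix weights
with $t\geq t_\cN$.

\emph{One channel use.} Take an optimal ensemble whose signals are supported
on blocks, and let $\sigma$ be its average output. Any ensemble of such signals,
with average output $\sigma'$, has value
\[
\sum_xp_x\varphi_{k_x}(\rho_x)-(1-s)D(\sigma'\|\sigma).
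\]
Adding a signal $\rho$ with weight $\delta$ to the optimal ensemble thus
changes the value by $\delta(\varphi_k(\rho)-G_{s,t}(\cN))+O(\delta^2)$. Hence
\begin{equation}
\varphi_k(\rho)\leq G_{s,t}(\cN)\quad\text{for all $k$ and $\rho$},
\label{eq:kkt}
\end{equation}
with equality for each signal of the optimal ensemble.

For every $k$, choose a maximizer $\gamma_k$ of $\varphi_k$. It is positive
definite, so the gradient there is a multiple of the identity. Taking the trace
against $\gamma_k$ identifies the multiple:
\begin{multline}
-(1-s)\cN_k^\dagger(\log\sigma)-t\log\gamma_k
-s\cN_k^\dagger(\log\cN_k(\gamma_k))\\
+\cN_k^{c\dagger}(\log\cN_k^c(\gamma_k))=\varphi_k(\gamma_k)I.
\label{eq:stationary}
\end{multline}

\emph{Many channel uses.} Let $\rho$ be a state on
$\bigotimes_{i=1}^nA'_{k_i}$. Put $\gamma=\bigotimes_i\gamma_{k_i}$ and
$\cM=\bigotimes_i\cN_{k_i}$. Define $\varphi(\rho)$ as in (\ref{eq:phi}), with
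$\cM$ and $\sigma^{\otimes n}$ in place of $\cN_k$ and $\sigma$. Sum
(\ref{eq:stationary}) over the $n$ inputs and take the trace against $\rho$.
The result is
\begin{multline*}
\sum_i\varphi_{k_i}(\gamma_{k_i})-\varphi(\rho)
=tD(\rho\|\gamma)+sD(\cM(\rho)\|\cM(\gamma))\\
-D(\cM^c(\rho)\|\cM^c(\gamma)).
\end{multline*}
The right side is nonnegative by Theorem~\ref{thm:sdpi}, because
$t\geq1-\theta/2$. With (\ref{eq:kkt}), we get
$\varphi(\rho)\leq nG_{s,t}(\cN)$.

Finally, any average output $\sigma'$ satisfies
$H(\sigma')\leq-\tr\sigma'\log\sigma^{\otimes n}$. The value of an ensemble is
therefore at most the average of $\varphi$ over its signals. Thus
$G_{s,t}(\cN^{\otimes n})\leq nG_{s,t}(\cN)$.
\end{IEEEproof}

\subsection{The Erasure Channel}

Put $\Delta=t+s(1-\epsilon)-\epsilon$ and
\[
e_{s,t}(\epsilon)=\left[(1-s)(1-\epsilon)+\max\{\Delta,0\}\right]\log d.
\]
For $\cE_\epsilon$, a uniform ensemble of basis states has this value if
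$\Delta\leq0$. The single signal $\pi$ has this value if $\Delta\geq0$.

\begin{proposition}
\label{prop:erasure}
If $s=0$, or if $\cM$ is degradable, then
\[
G_{s,t}(\cM\otimes\cE_\epsilon^{\otimes n})=G_{s,t}(\cM)+n\,e_{s,t}(\epsilon).
\]
In particular, $G^\infty_{s,t}(\cE_\epsilon)=e_{s,t}(\epsilon)$ at all weights.
\end{proposition}

\begin{IEEEproof}
Only the upper bound needs proof. The entropy $nH_2(\epsilon)$ of the erasure
pattern cancels in (\ref{eq:value}). The value of an ensemble is thus the
average of its values for fixed patterns.

Suppose first that $\Delta\geq0$. Let the random set $S$ contain each of the
$n$ erasure inputs independently with probability $q$. For $Y\in\{A',B,E\}$,
the input, output, and environment of $\cM$, put
$f_Y(q)=\mathbb E\,H(T_S|YX)$. We use $H(T_S|B)\leq|S|\log d$ in the first term
of (\ref{eq:value}), and the chain rule in the others. The value of the ensemble
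is then at most
\begin{multline*}
G_{s,t}(\cM)+n(1-s)(1-\epsilon)\log d\\
+tf_{A'}(1)+sf_B(1-\epsilon)-f_E(\epsilon).
\end{multline*}
Data processing gives $f_{A'}\leq f_E$, and also $f_B\leq f_E$ when $\cM$ is
degradable. Since $f_E(0)=0$, the last three terms sum to at most
$\int_0^1w(q)f_E'(q)\,dq$, where
\[
w(q)=t+s\,1_{\{q<1-\epsilon\}}-1_{\{q<\epsilon\}}.
\]
The derivative $f_E'(q)=\sum_i\mathbb E\,H(T_i|T_{S\setminus\{i\}}EX)$ is at most
$n\log d$, and is nonincreasing by strong subadditivity. Also $w\leq0$ below
$\epsilon$ and $w\geq0$ above it. The integral is therefore at most
$f_E'(\epsilon)\int_0^1w=f_E'(\epsilon)\Delta\leq n\Delta\log d$.

Now suppose that $\Delta<0$. Then $\epsilon>\epsilon_0\equiv(t+s)/(1+s)$, and
$\Delta$ vanishes at $\epsilon_0$. Generate the erasure pattern in two stages.
First keep each input with probability $(1-\epsilon)/(1-\epsilon_0)$ and
discard it otherwise. Then apply $\cE_{\epsilon_0}$ to the $k$ inputs that
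remain. For a fixed outcome of the first stage, Lemma~\ref{lem:refine} and the
previous case bound the value by $G_{s,t}(\cM)+k\,e_{s,t}(\epsilon_0)$.
Averaging over $k$ gives the claim.

The last assertion is the case of a trivial channel $\cM$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:additive}]
Cases 1 and 2 follow from Proposition~\ref{prop:erasure} with
$\cM=\cN^{\otimes n}$. The classes in cases 3 and 4 are closed under tensor
powers. For them it suffices to prove
$G_{s,t}(\cN\otimes\cM)\leq G_{s,t}(\cN)+G_{s,t}(\cM)$ for every channel
$\cM$, whose output we call $B'$.

In case 3, $\cN$ performs a measurement with rank-one elements and prepares $B$
from the outcome $Y$. By the chain rule and data processing, the value of an
ensemble is
\begin{multline*}
(1-s)I(X;BB')+I(A\rangle BB'X)\\
\leq(1-s)\left[I(X;B)+I(XY;B')\right]+I(A\rangle B'XY).
\end{multline*}
Given $XY$, the system $A$ purifies the input of $\cM$. The right side is
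therefore at most $(1-s)\chi(\cN)+G_{s,0}(\cM)$. Pure signals show that
$(1-s)\chi(\cN)\leq G_{s,0}(\cN)$.

In case 4, Lemma~\ref{lem:refine} lets us take each signal to be the product of
a basis state for $\cN$ and a state for $\cM$. The conditional entropies in
(\ref{eq:value}) then add, and $H(BB')\leq H(B)+H(B')$.
\end{IEEEproof}

\section{The Direct Coding Theorem}
\label{sec:direct}

The joint code applies a unitary to the input of $\cN$ with a small amplitude,
and records this event coherently in the input $T$ of the erasure channel. If
$T$ is erased, the cost is linear in the probability $\delta$ of the event,
because $\cN$ has full Kraus rank. If $T$ arrives, the gain is of order
$\delta\log(1/\delta)$.

\begin{proposition}
\label{prop:direct}
Let $\cN$ have full Kraus rank, and let $\mathsf e$ be an ensemble that gives
positive probability to a mixed signal. If $s>0$ and $\epsilon<1$, then
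\[
G_{s,t}(\cN\otimes\cE_\epsilon)>
g_{s,t}(\cN,\mathsf e)+(1-s)(1-\epsilon)\log d.
\]
\end{proposition}

\begin{IEEEproof}
Let the mixed signal be $\gamma$, with probability $p$ and rank $r\geq2$. Let
$V$ be the minimal isometric extension of the restriction of $\cN$ to the
support of $\gamma$. Its environment has dimension $r|B|$. Let $|\psi\rangle$
purify $\gamma$ with $|A|=r$. For a unitary $U$ on the support of $\gamma$, put
\[
|\psi_0\rangle=V|\psi\rangle,\qquad|\psi_1\rangle=VU|\psi\rangle.
\]
Full Kraus rank implies that the marginals of $\psi_0$ on $A$, $B$, $E$, and
$AB$ are positive definite. Its marginal on $AE$ has rank $|B|<r^2|B|$, and so
is singular.

The average of $\psi_1^{AE}$ over the $r^2$ Weyl unitaries $U$ is
$\psi^A\otimes\tr_B(V\pi V^\dagger)$, which is positive definite. We can
therefore fix a $U$ for which $\psi_1^{AE}$ has weight $m>0$ outside the
support of $\psi_0^{AE}$.

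Replace the signal $\gamma$ by the signal with purification
\begin{equation}
\sqrt{1-\delta}\,|\psi\rangle|0\rangle^T+\sqrt\delta\,U|\psi\rangle|1\rangle^T,
\label{eq:signal}
\end{equation}
and append $|0\rangle^T$ to every other signal. Then apply a uniformly random
Weyl unitary to $T$, and include its label in $X$. This last step changes no
entropy conditioned on $X$. It makes the average output a product of
$\cE_\epsilon(\pi)$ and a positive definite state of $B$ that is affine in
$\delta$. The first term of (\ref{eq:value}) thus varies by $O(\delta)$. At
$\delta=0$, the new ensemble has value
$g_{s,t}(\cN,\mathsf e)+(1-s)(1-\epsilon)\log d$.

Up to a constant, the signal (\ref{eq:signal}) contributes $p$ times
\begin{multline*}
tH(A)+s\left[\epsilon H(B)+(1-\epsilon)H(BT)\right]\\
-\left[\epsilon H(ET)+(1-\epsilon)H(E)\right]
\end{multline*}
to the other terms. The state of $ABET$ is pure, so $H(BT)=H(AE)$ and
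$H(ET)=H(AB)$. The state of $ABE$ is $(1-\delta)\psi_0+\delta\psi_1$. By
Lemma~\ref{lem:log}, the entropies of $A$, $B$, $E$, and $AB$ vary by
$O(\delta)$, while that of $AE$ increases by
$m\delta\log(1/\delta)+O(\delta)$. The value therefore increases by
\[
p\,s(1-\epsilon)\,m\,\delta\log(1/\delta)+O(\delta),
\]
which is positive for small $\delta>0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
As $\epsilon\to1$, the weights (\ref{eq:weights}) tend to $(0,1)$, and
$G_{s,t}(\cN)$ tends to $C_{\rm EA}(\cN)$. Choose $\epsilon_\cN\in(1/2,1)$ so
that $t\geq t_\cN$ and $G_{s,t}(\cN)>\chi(\cN)$ for all
$\epsilon>\epsilon_\cN$. An ensemble of pure signals has value
$(1-s)I(X;B)\leq\chi(\cN)$, so an optimal ensemble contains a mixed signal. The
weights (\ref{eq:weights}) give $\Delta=0$. Hence
\begin{align}
G_{s,t}(\cN\otimes\cE_\epsilon)&>G_{s,t}(\cN)+e_{s,t}(\epsilon)\nonumber\\
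&=G^\infty_{s,t}(\cN)+G^\infty_{s,t}(\cE_\epsilon).
\label{eq:oneshot}
\end{align}
The inequality is Proposition~\ref{prop:direct}, and the equality follows from
Propositions~\ref{prop:single} and~\ref{prop:erasure}. This proves
(\ref{eq:main}).

Run the classically-enhanced father protocol with an optimal ensemble for
$\cN\otimes\cE_\epsilon$, and spend all its classical bits on teleportation.
Since $s+t=1$, teleportation leaves $\ell_{s,t}$ unchanged. The resulting
triple $(0,Q,E)$ violates (\ref{eq:separate}).
\end{IEEEproof}

The same signal explains why Theorem~\ref{thm:sdpi} must exclude side
information. Let $\gamma>0$, and let $\rho$ denote the state
(\ref{eq:signal}) before or after $V$. Both $D(\rho^{A'T}\|\gamma\otimes\rho^T)$
and $D(\rho^{ET}\|\cN^c(\gamma)\otimes\rho^T)$ equal $H(T)+O(\delta)$. Since $U$
is not a multiple of $I$, the entropy $H(T)$ is of order
$\delta\log(1/\delta)$. The ratio of the two divergences thus tends to one.

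\section{Examples and Consequences}
\label{sec:examples}

\subsection{The Qubit Depolarizing Channel}

Let $\cN_p(\rho)=(1-p)\rho+p\pi$ on a qubit, with $0<p<1$. Define
\[
\lambda_p=\frac{p+\sqrt{p(4-3p)}}2,\quad
\theta_p=\min\left\{1,\frac{\log(1/\lambda_p)}{\log17}\right\}.
\]

\begin{corollary}
\label{cor:depol}
The conclusion of Theorem~\ref{thm:main} holds for $\cN_p$ whenever
$2/(2+\theta_p)\leq\epsilon<1$.
\end{corollary}

\begin{IEEEproof}
The channel applies the Pauli matrices $\sigma_j$ with probabilities
$q_0=1-3p/4$ and $q_1=q_2=q_3=p/4$, and so has full Kraus rank. Its complement
has matrix elements $\sqrt{q_jq_k}\tr\sigma_j\rho\sigma_k$. By covariance,
$\lambda(\cN_p^c,\pi)$ is the squared weighted norm of
$\cR_0^\dagger(\sigma_3)$, namely
\[
\sum_{j,k}\frac{|\cN_p^c(\sigma_3/2)_{jk}|^2}{\sqrt{q_jq_k}}
=2\sqrt{q_0q_3}+2\sqrt{q_1q_2}=\lambda_p.
\]
Theorem~\ref{thm:sdpi} applies with $K=17>12\sqrt2$ and $\theta=\theta_p$.

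Covariance also gives (\ref{eq:stationary}) with $\sigma=\gamma=\pi$. The last
part of the proof of Proposition~\ref{prop:single} then shows that the single
signal $\pi$ attains $G^\infty_{s,t}(\cN_p)$ for $t\geq1-\theta_p/2$. For the
weights (\ref{eq:weights}), this is the stated range of $\epsilon$. Now
(\ref{eq:oneshot}) follows as before.
\end{IEEEproof}

The channel $\cN_{2/3}$ is entanglement-breaking, and $\theta_{2/3}>0.032$. It
therefore violates additivity with every erasure channel with
$0.985\leq\epsilon<1$.

For these channels, the gain of the signal (\ref{eq:signal}) with $\gamma=\pi$
and $U=\sigma_3$ has a closed form:
\[
s(1-\epsilon)H_2(\delta')
-\epsilon\left(1-\tfrac p2\right)\left[H_2(a+\delta-2a\delta)-H_2(a)\right].
\]
Here $a=p/(4-2p)$ and $\delta'(1-\delta')=p(2-p)\delta(1-\delta)$. When
$\epsilon$ is near one, we must take $\delta$ exponentially small in
$(1-\epsilon)^{-2}$. The gain is then far too small to matter in practice.

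\subsection{An Antidegradable Channel That Needs Regularization}

Let $\cM=\cN_{2/3}\oplus\cE_{0.99}$, with $d=2$. This channel measures which of
two qubit subspaces contains its input, applies the corresponding channel, and
places the two outputs in orthogonal spaces. Both summands are antidegradable,
so $\cM$ is too. Its maximal coherent information is thus zero at every block
length.

\begin{corollary}
At the weights (\ref{eq:weights}) with $\epsilon=0.99$, we have
$G_{s,t}(\cM^{\otimes2})>2G_{s,t}(\cM)$. Hence $\cC(\cM)$ contains a triple
$(0,Q,E)$ outside the convex hull of the one-use region.
\end{corollary}

\begin{IEEEproof}
We adapt the direct-sum argument of Fukuda and Wolf \cite{FW}. By
Lemma~\ref{lem:refine}, each signal for a direct sum $\bigoplus_j\cM_j$ may be
taken in one summand. Therefore
\[
G_{s,t}\Big(\bigoplus_j\cM_j\Big)
=\max_q\Big[(1-s)H(q)+\sum_jq_jG_{s,t}(\cM_j)\Big],
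\]
where $q$ is a probability vector. Equivalently, $2^{G_{s,t}/(1-s)}$ is
additive over direct sums. Expand $\cM^{\otimes2}$ into four summands. On each
of them $G_{s,t}$ is superadditive, and on two of them it is strictly so by
(\ref{eq:oneshot}). Teleportation gives the triple as before.
\end{IEEEproof}

Table~I of \cite{ZZHS} lists additivity of the quantum capacity as implying
additivity of the trade-off between qubits and ebits. The corollary shows that
this implication fails when entanglement is consumed.

\subsection{Time-Sharing Is Almost Never Optimal}

Hsieh and Wilde found that time-sharing is optimal for the erasure channel but
not for the dephasing channel. Our converse shows that the second behavior is
the typical one, with no additivity assumption.

\begin{corollary}
\label{cor:time}
Let $\cN$ be irreducible and have full Kraus rank. Suppose that the input $\pi$
does not achieve $C_{\rm EA}(\cN)$. Then no finite set of achievable triples
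generates $\cC(\cN)$ by time-sharing, unit protocols, and wasting resources.
The hypotheses hold for almost every channel with given input and output
dimensions at least two.
\end{corollary}

\begin{IEEEproof}
If such a set existed, $G^\infty_{0,t}(\cN)$ would be a maximum of finitely many
affine functions of $t$. By Proposition~\ref{prop:single}, $G_{0,t}(\cN)$ would
be affine on an interval $[t',1]$ with $t_\cN\leq t'<1$.

The value of a fixed ensemble is affine in $t$. An ensemble that is optimal at
an interior point of the interval is therefore optimal on all of it. There is
only one block, so each signal $\gamma$ of this ensemble satisfies
(\ref{eq:stationary}) for two values of $t$, with the same $\sigma$. Subtracting
shows that $\log\gamma$ is a multiple of $I$. Every signal is thus $\pi$, and at
$t=1$ this input achieves $C_{\rm EA}(\cN)$, a contradiction.

Appendix~\ref{app:generic} proves the last assertion.
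\end{IEEEproof}

\section{Conclusion}

Almost every finite-dimensional channel has a superadditive trade-off with a
sufficiently lossy erasure channel. In particular, no formula that is additive
under tensor products can describe the capacity regions of all erasure channels
and of a set of channels of positive measure. The channels of full Kraus rank are
nevertheless additive with copies of themselves at the weights in question.
Several problems remain.

\subsection{The Range and Size of the Effect}

Proposition~\ref{prop:direct} applies at every weight with $s>0$ for which an
optimal ensemble contains a mixed signal. Our converse covers only weights near
the entanglement-assisted capacity. A converse at other weights would allow
smaller erasure probabilities. We have not determined the whole region of the
depolarizing channel, nor the largest gain that joint coding can give.

\subsection{Channels on the Boundary}

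Theorem~\ref{thm:main} says nothing about channels with a singular Choi matrix.
Degradable channels are additive with erasure, but we do not have a criterion
that decides every case.

\subsection{Classical Communication}

An erasure channel never improves Shor's trade-off, by
Theorem~\ref{thm:additive}. We do not know whether almost every channel has
some other partner that does.

\appendices

\section{Proof of Lemma~\ref{lem:log}}
\label{app:log}

Pinching by $\Pi$ and $I-\Pi$ does not decrease entropy. The first block of the
pinched state is an $O(\delta)$ perturbation of a positive definite matrix. The
second is $\delta$ times a fixed positive operator of trace $m$. This gives the
upper bound.

The entropy of the mixture exceeds $(1-\delta)H(\omega)+\delta H(\omega')$ by
the Holevo information of the two states. This is at least the mutual
information obtained by measuring $\Pi$, which equals
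\[
H_2(\delta m)-\delta H_2(m)=m\,\delta\log(1/\delta)+O(\delta).
\]
This gives the lower bound.

\section{Proof of Lemma~\ref{lem:small}}
\label{app:small}

We first show that every operator $Y$ satisfies
\begin{equation}
\|Y\|_{4,\gamma}^2\leq\sum_SK^{|S|}\|Y_S\|_{2,\gamma}^2.
\label{eq:bonami}
\end{equation}
Quantum inequalities of this type appear in \cite{MO,TPK}. We give the usual
induction on $n$ to fix the constant. The case $n=0$ is trivial.

Write $\gamma=\gamma_1\otimes\gamma'$ and
$Y=I\otimes Y_0+\sum_ae_a\otimes Y_a$, where the $d_1^2-1$ operators $e_a$ form
an orthonormal basis of the centered operators on the first factor. We have
\[
\|e_a\|_{4,\gamma_1}\leq\|\gamma_1^{1/8}e_a\gamma_1^{1/8}\|_2\leq\mu_1^{-1/4}.
\]
Split $\gamma^{1/8}Y\gamma^{1/8}=P+W$, where $P$ comes from $I\otimes Y_0$. Put
$x=\|P\|_4=\|Y_0\|_{4,\gamma'}$ and $w=\|W\|_4$. The triangle and
Cauchy--Schwarz inequalities give
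\[
w^2\leq\frac K4\sum_a\|Y_a\|_{4,\gamma'}^2.
\]
Expand $\|P+W\|_4^4$ into sixteen traces. Those with exactly one factor $W$ or
$W^\dagger$ vanish, because $\tr\gamma_1e_a=0$. H\"older's inequality bounds the
others, and $4xw^3\leq2x^2w^2+2w^4$. Thus
\[
\|Y\|_{4,\gamma}^4\leq x^4+6x^2w^2+4xw^3+w^4\leq(x^2+4w^2)^2.
\]
It follows that
$\|Y\|_{4,\gamma}^2\leq\|Y_0\|_{4,\gamma'}^2+K\sum_a\|Y_a\|_{4,\gamma'}^2$. The
induction hypothesis now gives (\ref{eq:bonami}).

Next put $Z=\sum_SK^{-|S|}Y_S$ and
$u=\sum_SK^{-|S|}\|Y_S\|_{2,\gamma}^2$. H\"older's inequality and
(\ref{eq:bonami}) give
\[
u=\langle Z,Y\rangle_\gamma\leq\|Z\|_{4,\gamma}\|Y\|_{4/3,\gamma}
\leq\sqrt u\,\|Y\|_{4/3,\gamma}.
\]
Suppose that $0\leq Y\leq I$, and put $v=\tr\gamma Y$. For $p\geq1$, the
Araki--Lieb--Thirring inequality \cite{Araki} gives
$\|Y\|_{p,\gamma}^p\leq\tr\gamma Y^p\leq v$. Hence $u\leq v^{3/2}$ and
$\sum_S\|Y_S\|_{2,\gamma}^2\leq v$. H\"older's inequality for the sum over $S$
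yields
\[
\sum_SK^{-\theta|S|}\|Y_S\|_{2,\gamma}^2\leq u^\theta v^{1-\theta}
\leq v^{1+\theta/2}.
\]

\section{The Hypotheses Are Generic}
\label{app:generic}

Let $\cN$ be irreducible and have full Kraus rank, with $|A'|\geq2$. If
$\chi(\cN)=C_{\rm EA}(\cN)$, an ensemble of pure signals would be optimal at
$(s,t)=(0,1)$. By (\ref{eq:kkt}), its signals would maximize (\ref{eq:phi}).
Lemma~\ref{lem:faithful} excludes this. Hence $\chi(\cN)<C_{\rm EA}(\cN)$, which
proves the first assertion of Corollary~\ref{cor:generic}.

Now fix $|A'|,|B|\geq2$. Channels with a singular Choi matrix form the boundary
of a convex body and have measure zero.

A channel is irreducible exactly when the linear map
$Y\mapsto([Y,\cN^\dagger(b)])_b$, with $b$ in a basis of operators, has rank
$|A'|^2-1$. This fails on an algebraic set, which has measure zero if one
irreducible channel exists. Take orthonormal traceless Hermitian operators
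$b_1,b_2$ on $B$, and Hermitian operators $J_1,J_2$ that generate all operators
on $A'$. For small $\eta>0$, the formula
\[
\cN^\dagger(b)=\frac{\tr b}{|B|}I+\eta\tr(bb_1)J_1+\eta\tr(bb_2)J_2
\]
defines an irreducible channel. This completes the proof of
Corollary~\ref{cor:generic}.

Finally, the mutual information $I(A;B)$ is concave in the input. Thus $\pi$
achieves $C_{\rm EA}(\cN)$ exactly when the derivative at $\pi$ vanishes in all
traceless directions. On the connected open set of channels of full Kraus rank,
this derivative is real analytic in $\cN$. It vanishes either everywhere or on
a set of measure zero. In the first case, continuity would make $\pi$ optimal
for every channel. But consider the classical channel that maps the symbol $0$
to $0$, and every other symbol to a uniform bit. Its optimal inputs give the
symbol $0$ probability $3/5\neq1/|A'|$. This completes the proof of
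Corollary~\ref{cor:time}.

\end{document}
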